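# Opportunistic Spectrum Access with Multiple Users: Tight Collision Bounds for Memoryless Rank Allocation with Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the ρ^RAND policy of Anandkumar, Michael and Tang, each of $U$ secondary users holds a rank and redraws it uniformly after a collision. The regret guarantee depends on $\Pi$, the expected number of collisions needed to reach distinct ranks from the worst initial state when the channel order is known. We ask how small $\Pi$ can be made if the uniform draw is replaced by a Markov kernel on the ranks. A kernel has *inertia* if, for a fixed $\delta>0$, at least $\delta U$ of the ranks are kept after a collision with probability at least $\delta$. Among kernels with inertia, the optimum is $\Theta(U^2\log U/\log\log U)$. It is attained by redrawing with probability $(\ln\ln U)/U$. In the same class, the optimal cost of repairing one displaced user is $\Theta(U^2)$. The lower bounds need no symmetry or reversibility and hold for all positive channel availabilities. We also show that ρ^RAND, which lacks inertia, needs $e^{\Omega(U)}$ collisions. General kernels without inertia remain open.

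*Index Terms:* cognitive medium access, distributed allocation, collisions, lower bounds.

## I. Introduction

Secondary users in a cognitive radio network must learn which channels are best, and must divide those channels among themselves without exchanging messages. The ρ^RAND policy [1], [2] separates the two tasks. Each user keeps a rank $w\in\{1,\dots,U\}$ and senses the channel that it believes to be $w$-th best. It changes its rank only after a collision.

This allocation rule is *memoryless*: the rank is its whole state. It uses no flags, phases or clock, so it recovers unaided from any disturbance. Its drawback is that a user arriving at an occupied rank cannot be told apart from the incumbent. Both may leave, which creates a new vacancy.

The analysis in [1] charges $\Pi(U)$ collisions whenever the users must settle again, and the bound on $\Pi(U)$ in [2] is $U\big(\binom{2U-1}{U}-1\big)$. We study how far a better redraw rule can reduce this cost. The designer may arrange the ranks in cycles, trees or hubs, and may give each rank its own probability of leaving.

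### A. Summary of Results

- We propose ρ^LAZY, in which a collided user redraws only with a small probability. With the channel order known, it needs at most $4U^2\ln U/\ln\ln U$ collisions from any state. With a different parameter, it repairs one displaced user at cost at most $4U^2$.
- No redraw law with inertia improves either bound by more than a factor depending on $\delta$. This is the main result.
- When the channel order must be learned, ρ^LAZY pays $O(U)$ collisions per wrong channel choice.
- Uniform redrawing with probability at least $1/2$, which includes ρ^RAND, needs exponentially many collisions.

The rate reflects two opposing effects. If ranks are slow to reach, filling the last vacancies costs a coupon-collector factor $\log U$. If ranks are quick to reach, simultaneous departures create new vacancies and the cost grows exponentially. We show that every law with inertia faces this tradeoff.

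*Remark:* The tight bound on $\Pi$ concerns the worst initial state. From uniformly random initial ranks, our lower bound for laws with inertia is $\Omega(U^2)$. Rules with additional memory are outside our scope and can be faster.

### B. Related Work

**Cognitive medium access.** Musical Chairs [3] and MCTopM [4] obtain polynomial collision bounds by letting a user remember that it is settled. Later algorithms signal through collisions; see [5]. Keeping a channel after a collision with a tuned probability is an established idea. It appears in the learning MACs of [6], which store a probability vector or observe all idle slots, and in [7], where users can monitor free channels. Bounded-memory role assignment under noisy feedback is studied in [8]. We know of no earlier tight bound over a general class of memoryless redraw laws.

**Particle systems.** Our rank process resembles Manna's sandpile [9] at density one. We use the instruction stacks of [10] and a least action argument as in [11]. Stabilizing a system of density one by excursions, and bounding the number of excursions by a drift argument, come from work on activated random walks on tori [12], [13]. Our process is not abelian, because collided users move simultaneously, and its kernel is arbitrary. The new ingredients are a comparison that is valid for every timing of the collisions (Appendix B), and a hitting-time bound (Lemma 1) that adapts Matthews' method [14] to walks with restarts.

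*Organization:* Section II gives the model, Section III the results and Section IV the conclusions. Most proofs are in the Appendix.

## II. System Model & Recap of Known Results

### A. Channels and Ranks

There are $U$ users and $C\ge U$ channels. Channel $i$ is idle with probability $\mu_i\in(0,1]$, independently across channels and slots. The $x$-th best channel is $x^*$. In each slot, every user senses one channel and transmits if it is idle. If several users transmit on one channel, each of them suffers one *collision*. The regret is
$$R(n)=n\sum_{x=1}^U\mu_{x^*}-\mathbb E[\text{successful transmissions in }n\text{ slots}].$$

Except in Theorem 2, the channel order is known, and a user of rank $x$ senses $x^*$. The state is the vector $\eta$, where $\eta(x)$ is the number of users of rank $x$. It is *orthogonal* if $\eta\equiv1$.

### B. Problem Formulation

A *redraw law* is a $U\times U$ stochastic matrix $P$. A user of rank $x$ that collides draws its next rank from $P(x,\cdot)$, independently of the others. All other users keep their ranks. Let $M$ be the total number of collisions, and define
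$$\Pi(P)=\max_\eta\mathbb E_\eta[M],\qquad \Pi_1(P)=\max_{\eta\text{ with exactly one vacant rank}}\mathbb E_\eta[M].$$

Suppose that $a$ users share their ranks with others in some slot. Then the expected regret and the expected number of collisions in that slot both lie between $\mu_{U^*}a$ and $\mu_{1^*}a$. Thus $\mathbb E[M]$ is the regret due to allocation, up to a factor $\mu_{1^*}/\mu_{U^*}$.

**Definition (Inertia).** For $\delta\in(0,1/2]$, the law $P$ is *$\delta$-inertial* if $P(x,x)\ge\delta$ for at least $\delta U$ ranks $x$.

Nothing else is assumed about $P$. If each collided user independently misses its collision feedback with probability $\delta$, and then keeps its rank, every law becomes $\delta$-inertial.

### C. Hitting Times

If $P$ is reducible, it has a proper closed set of ranks, and collisions never stop when that set holds more users than ranks. Such a start occurs among the states with one vacancy, and has positive probability under uniformly random ranks. In the lower bounds we may therefore assume that $P$ is irreducible.

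Let $\pi$ be the stationary law of $P$. Let $H(y,z)$ be the expected hitting time of $z$ from $y$, with $H(z,z)=0$, and put $h_z=\max_yH(y,z)$. We use two identities that hold for every finite irreducible chain [15, Ch. 2]:
$$1+\sum_yP(x,y)H(y,z)-H(x,z)=\frac{\mathbf 1\{x=z\}}{\pi_z},\tag{1}$$
$$\mathbb P_x[\text{visit }y\text{ before returning to }x]=\frac1{\pi_x\,(H(x,y)+H(y,x))},\qquad y\ne x.\tag{2}$$

## III. Proposed Algorithm & Lower Bound

### A. Lazy Random Allocation ρ^LAZY

The policy has a parameter $p\in(0,1]$.

- After a slot without a collision, retain the rank.
- After a collision, draw a uniform rank from $\{1,\dots,U\}$ with probability $p$, and otherwise retain the rank.

Denote this law by $P_p$. The case $p=1$ is the rule of ρ^RAND, and $P_p$ is $\frac12$-inertial for $p\le1/2$.

**Theorem 1 (Collisions Under ρ^LAZY).** *If $p=\kappa/U$ with $\kappa>0$ and $\kappa(\kappa+3)\le U$, then*
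$$\Pi(P_p)\le\frac{2U^2}{\kappa}(\ln U+e^\kappa),\qquad \Pi_1(P_p)\le\frac{2U^2(e^\kappa-1)}{\kappa^2}.$$
*For $U\ge16$, the choice $\kappa=\ln\ln U$ gives $\Pi\le4U^2\ln U/\ln\ln U$, and $\kappa=1$ gives $\Pi_1\le4U^2$.*

*Proof:* See Appendix A.

Now let the availabilities be distinct and unknown. A user of rank $w$ is *misplaced* in a slot if it senses a channel other than $w^*$. Let $B(n)$ be the expected number of misplaced user–slot pairs in $n$ slots.

**Theorem 2 (Regret Under ρ^LAZY).** *Let $U\ge4$ and $p=1/U$. For any learning rule and any initial ranks,*
$$R(n)\le\frac{\mu_{1^*}}{\mu_{U^*}}\Big[2U^2(\ln U+e)+8U\,B(n)\Big].$$

*Proof:* See Appendix A.

For example, adapt the learning rule of ρ^PRE [1]. In slot $t$, a user explores a uniform channel with probability $\epsilon_t=\min(\beta/t,1)$. Otherwise it senses the channel whose exploration samples have the $w$-th highest mean.

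Let $\Delta$ be the minimum gap between availabilities, and $q=(1-e^{-\Delta^2/2})/C$. By Hoeffding's inequality, averaged over the sample counts, the user's ordering in slot $t$ is wrong with probability at most $2C\exp(-q\sum_{s<t}\epsilon_s)$. This is summable when $\beta q>1$. In that case $B(n)\le U\beta\ln n+O(1)$ as $n\to\infty$, so the regret is logarithmic with a coefficient polynomial in $U$ and $\beta$.

### B. Lower Bound

**Theorem 3 (Lower Bound for Laws with Inertia).** *For each $\delta\in(0,1/2]$ there are $c>0$ and $U_0$, depending only on $\delta$, with the following property. For all $U\ge U_0$, all positive availabilities and every $\delta$-inertial law $P$:*

*(a) $\Pi(P)\ge c\,U^2\ln U/\ln\ln U$;*

*(b) $\Pi_1(P)\ge c\,U^2$;*

*(c) $\mathbb E[M]\ge c\,U^2$ when the initial ranks are independent and uniform.*

Hence ρ^LAZY is order-optimal for $\Pi$, and for $\Pi_1$, among $\delta$-inertial laws. Part (a) follows from two lemmas. The first does not need inertia.

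**Lemma 1 (Cost of Large Hitting Times).** *Let $U\ge8$ and $\Pi(P)<\infty$. Fewer than $U^{1/3}$ ranks $z$ have $h_z>6\Pi(P)/\ln U$.*

*Proof:* See Appendix C.

**Lemma 2 (Cost of Small Hitting Times).** *There is $\gamma=\gamma(\delta)\in(0,1/2]$ such that the following holds for irreducible $P$. Let $A$ be a set of $s$ ranks, with $2\le s\le U/2$. Suppose that every $x\in A$ satisfies*
$$P(x,x)\ge\delta,\qquad \pi_x\le\frac4{\delta U},\qquad h_x\le\bar h.$$
*Then*
$$\Pi(P)\ge\bar h\Big[\exp\Big(\frac{\gamma\delta Us}{8\bar h}\Big)-1\Big].$$

*Proof:* See Appendix D.

*Proof of Theorem 3(a):* Assume that $\Pi=\Pi(P)$ is finite, and set $\bar h=6\Pi/\ln U$. At least $\delta U$ ranks have $P(x,x)\ge\delta$. Fewer than $\delta U/4$ ranks have $\pi_x>4/(\delta U)$. By Lemma 1, fewer than $U^{1/3}$ ranks have $h_x>\bar h$.

For large $U$, Lemma 2 therefore applies with $s=\lceil\delta U/4\rceil$. Dividing its conclusion by $\bar h$ gives
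$$\frac{\ln U}6\ \ge\ \exp\Big(\frac{\gamma\delta^2U^2\ln U}{192\,\Pi}\Big)-1.$$
Since $\ln(1+\frac16\ln U)\le\ln\ln U$, we obtain
$$\Pi\ge\frac{\gamma\delta^2}{192}\cdot\frac{U^2\ln U}{\ln\ln U}.\qquad\blacksquare$$

Parts (b) and (c) are proved in Appendix E.

*Remark (One Bit of Memory):* Compare Musical Chairs [3], in which a user sets a flag at its first success and never moves again. Start with no flags set and with channels that are always idle. After the first slot, if $k$ users are unflagged, each becomes flagged with probability at least $k/(eU)$, and at most $2k$ users collide. The potential $\sum_{i\le k}2eU/i$ then falls by at least $2k$ in expectation, which bounds the collisions by $O(U\log U)$. So one initialized bit saves a factor of order at least $U/\log\log U$ over the worst case of every law with inertia.

### C. Collisions Under ρ^RAND

Theorem 3 covers $P_p$ for $p\le1/2$. The rest of this family is much slower.

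**Proposition 1 (Frequent Redrawing).** *There is an absolute constant $c>0$ such that, for large $U$, every $p\in[1/2,1]$ and every non-orthogonal $\eta$, the law $P_p$ has $\mathbb E_\eta[M]\ge e^{cU}$.*

*Proof:* See Appendix F.

The exponential form of the bound in [2] is therefore unavoidable for ρ^RAND.

## IV. Conclusion

**Summary.** Making the redraw rare reduces the allocation cost of ρ^RAND from exponential to $\Theta(U^2\log U/\log\log U)$. Among memoryless laws with inertia, no structure on the ranks improves this order.

**Outlook.** We have not proved Theorem 3 for general laws without inertia. Our argument uses the randomness in how many collided users leave a rank, and this randomness is absent when all of them always leave. The optimal cost with more ranks than users is also not determined here.

## Appendix

### A. Proofs of Theorems 1 and 2

For $k\ge1$, define
$$v_k=\frac{2U}{p}\sum_{j\ge0}\frac{\kappa^j}{k(k+1)\cdots(k+j)},\qquad V(k)=\sum_{i=1}^kv_i,\qquad V(0)=0.$$
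The $v_k$ are positive and decreasing, so $V$ is increasing and concave. Also $kv_k=2U/p+\kappa v_{k+1}$, that is,
$$\frac{kp}{2U}\,v_k=1+\frac{p^2}2\,v_{k+1}.\tag{3}$$
Using $\sum_{k\ge1}1/(k(k+1)\cdots(k+j))=1/(j\cdot j!)$ for $j\ge1$, we get
$$V(U)\le\frac{2U^2}{\kappa}(\ln U+e^\kappa),\qquad v_1=\frac{2U^2(e^\kappa-1)}{\kappa^2}.\tag{4}$$

Consider a slot that starts with $k$ vacant ranks and ends with $k'$. Condition on the set of collided users. Suppose it has $m$ members, of which $\ell$ are alone at their ranks. We claim that
$$\mathbb E[V(k')]\le V(k)-m+\ell(1+pv_1).\tag{5}$$

Let $G_1$ count the ranks with one user in which that user redraws. Let $G_2$ count the ranks with several users in which all of them redraw. Let $F$ count the vacant ranks that someone draws. Then $k'\le k+G_1+G_2-F$, so
$$V(k')\le V(k+G_2-F)+G_1v_1,\qquad \mathbb E[G_1]=\ell p.$$
If $k=0$, then $G_2=F=0$ and $m=\ell$, which gives (5).

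If $k\ge1$, concavity gives, in both cases $F=0$ and $F\ge1$,
$$V(k+G_2-F)-V(k)\le G_2v_{k+1}+\big(G_2\mathbf 1\{F\ge1\}-F\big)v_k.\tag{6}$$
At most $m/2$ ranks can contribute to $G_2$, so $\mathbb E[G_2]\le mp^2/2$. Next,
$$\mathbb E[F]=k\big(1-(1-p/U)^m\big)\ge\frac{kmp}U\Big(1-\frac p2\Big).$$

A collided rank with $r\ge2$ users has all of them redraw with probability at most $p^r$. Given this, the expected number of draws that land on vacant ranks is at most $(r+\kappa)k/U$. Since $p\le1/2$, we have $p^r(r+\kappa)\le p^2(2+\kappa)$, and so
$$\mathbb E[G_2\mathbf 1\{F\ge1\}]\le\frac{kmp}U\cdot\frac{p(2+\kappa)}2.$$
Because $p(3+\kappa)\le1$, the expectation of (6) is at most
$$m\Big(\frac{p^2}2v_{k+1}-\frac{kp}{2U}v_k\Big)=-m,$$
by (3). This proves (5).

When the channel order is known, $\ell=0$. Summing (5) over slots gives $\mathbb E_\eta[M]\le V(k_0)$, where $k_0$ is the initial number of vacancies. Theorem 1 follows from (4).

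For Theorem 2, take $\kappa=1$ and suppose that $b$ users are misplaced in a slot. A collided user that is alone at its rank is either misplaced, or shares its channel with a misplaced user. Each misplaced user accounts for at most one user of the second kind. Thus $\ell\le2b$. By (4) and (5), the number $M(n)$ of collisions in $n$ slots satisfies
$$\mathbb E[M(n)]\le2U^2(\ln U+e)+2\big(1+2(e-1)U\big)B(n).$$

Suppose that $g$ correctly placed users share their channels in a slot. The other $U-b-g$ correctly placed users are alone on distinct $U$-best channels. Hence the slot has expected regret at most $\mu_{1^*}(b+g)$, and at least $\mu_{U^*}g$ expected collisions. Therefore
$$R(n)\le\mu_{1^*}\big(B(n)+\mathbb E[M(n)]/\mu_{U^*}\big).$$
The theorem follows because $3+4(e-1)U\le8U$. ∎

### B. A Sequential Comparison Process

Let $P$ be irreducible. Fix a start $\eta$ with $\mathbb E_\eta[M]<\infty$, so that the orthogonal state is reached almost surely. Put $p_x=1-P(x,x)>0$ and $Q(x,y)=P(x,y)/p_x$ for $y\ne x$.

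**Realizing the rank process.** Give each rank $x$ the following variables, all independent:

- destinations $I_x(1),I_x(2),\dots$, each with law $Q(x,\cdot)$;
- batch sizes $b_x(J,r)$ for $J\ge0$ and $r\ge2$, each with the law $\mathrm{Bin}(r,p_x)$ conditioned to be positive.

Suppose that $r$ users collide at $x$, and that there have been $J$ earlier departures from $x$. Toss a fresh coin with success probability $1-(1-p_x)^r$. On failure, all the users stay. On success, $b_x(J,r)$ of them leave, for the next unused destinations of $x$. Since $J$ then increases, no variable is used twice, and the state has the correct law.

For $u\in\mathbb Z_{\ge0}^U$, define
$$\eta^u(x)=\eta(x)-u(x)+\sum_y\#\{k\le u(y):I_y(k)=x\},\qquad \operatorname{cost}(u)=\sum_x\frac{u(x)}{p_x}.$$
Let $u_\infty(x)$ be the total number of departures from $x$. Then $\eta^{u_\infty}\equiv1$. Each collision at $x$ causes a departure with conditional probability $p_x$, so
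$$\mathbb E_\eta[M]=\mathbb E[\operatorname{cost}(u_\infty)].\tag{7}$$

**Blocked levels.** Call level $k\ge1$ of rank $x$ *blocked* if there is no pair $(J,r)$ with
$$J+b_x(J,r)=k\quad\text{and}\quad b_x(J,r)\ge r-1.$$
Level $0$ is never blocked. The definition involves only the batch sizes of $x$, and not the times at which users arrive or collide.

The users left behind by the last batch from $x$ stay there forever, so there is at most one of them. Hence *$u_\infty(x)$ is not blocked*.

The comparison process starts from $u=0$ and increases one coordinate at a time. An increment at $x$ is *allowed* if $\eta^u(x)\ge2$ or if level $u(x)$ is blocked. It moves one user from $x$ to $I_x(u(x)+1)$.

**Lemma 3 (Least Action).** *Any $u$ built from allowed increments satisfies $u\le u_\infty$. Hence $\mathbb E_\eta[M]\ge\mathbb E[\operatorname{cost}(u)]$.*

*Proof:* Suppose that $u\le u_\infty$ and $u(x)=u_\infty(x)$. Then $\eta^u(x)\le\eta^{u_\infty}(x)=1$, and level $u(x)$ is not blocked. So no increment at $x$ is allowed. Induction and (7) complete the proof. ∎

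**Lemma 4 (Blocking Probability).** *Two consecutive levels are never both blocked. Whether level $k\ge1$ is blocked depends only on the $b_x(J,r)$ with $J+r\in\{k,k+1\}$. If $P(x,x)\ge\delta$, it is blocked with probability at least $\gamma p_x$, where $\gamma=\gamma(\delta)\in(0,1/2]$.*

*Proof:* Let $k\ge2$. If $b_x(k-2,2)=1$, then level $k-1$ is not blocked. If $b_x(k-2,2)=2$, then level $k$ is not blocked. This proves the first claim.

Level $k$ is blocked exactly when both of the following hold:

- $b_x(k+1-r,r)\ne r-1$ for $2\le r\le k+1$;
- $b_x(k-r,r)\ne r$ for $2\le r\le k$.

This proves the second claim. The variables in the two lists are distinct, and hence independent.

Write $p=p_x\le1-\delta$, and let $b_r$ have the law of $b_x(0,r)$. Since $1-(1-p)^r\ge p$, we have
$$\mathbb P[b_2\ne1]=\frac p{2-p}\ge\frac p2,\qquad \mathbb P[b_r=r]\le(1-\delta)^{r-1},\qquad \mathbb P[b_r=r-1]\le r(1-\delta)^{r-2}.$$
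For $r\ge3$ we also have
$$\frac{\mathbb P[b_r=r-2]}{\mathbb P[b_r=r-1]}=\frac{(r-1)(1-p)}{2p}\ge\delta,$$
so $\mathbb P[b_r=r-1]\le1/(1+\delta)$. We may therefore take
$$\gamma=\frac12\prod_{r\ge2}\big(1-(1-\delta)^{r-1}\big)\prod_{r\ge3}\Big(1-\min\Big\{\frac1{1+\delta},\,r(1-\delta)^{r-2}\Big\}\Big).$$
All factors are positive and their deficits from one are summable, so $\gamma>0$. ∎

We use two operations in the comparison process.

**Filling.** Take a user from a rank with at least two users, and move it until it reaches a vacant rank. Repeat until the state is orthogonal. All these increments are allowed. Each walk reads unused destinations, so it is a $Q$-chain.

**Testing.** Call $x$ *pending* if $u(x)\ge1$ and the status of level $u(x)$, blocked or not, has not been revealed. To test a pending rank $x$ in an orthogonal state, reveal the status of its level $k=u(x)$.

If level $k$ is blocked, move the user at $x$ until it returns to $x$. The first increment is allowed because the level is blocked, and the others because the moving user shares its rank. Rank $x$ is then at level $k+1$, which we reveal. By Lemma 4, it is not blocked.

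After a test, the state is again orthogonal and $x$ is not pending. Every other rank visited during the test is pending. Between tests, the highest revealed level of each rank is unblocked.

**Lemma 5 (Effect of a Test).** *Let $x$ be pending, with $P(x,x)\ge\delta$. Conditionally on everything revealed so far, testing $x$ adds expected cost at least $\gamma/\pi_x$. It visits any given $y\ne x$ with probability at least $\gamma/(\pi_x(h_x+h_y))$.*

*Proof:* Let $E$ be the event that the current level $k$ of $x$ is blocked. By Lemma 4, $E$ is independent of the statuses of levels at most $k-2$. It is also independent of all destinations and of the batch sizes of other ranks.

If level $k-1$ has been revealed, it is unblocked. The event $E$ implies this outcome, so conditioning on it cannot lower the probability of $E$. Thus $E$ has conditional probability at least $\gamma p_x$.

Given $E$, the excursion uses fresh destinations. By (1), its expected cost is
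$$\frac1{p_x}+\sum_yQ(x,y)H(y,x)=\frac1{p_x\pi_x}.$$
By (2), it visits $y$ with probability $1/\big(p_x\pi_x(H(x,y)+H(y,x))\big)$. Multiplying by $\gamma p_x$ gives both claims. ∎

### C. Proof of Lemma 1

Write $\Pi=\Pi(P)$. We first show that, for every rank $z$,
$$\sum_y\big(h_z-H(y,z)\big)\le\Pi.\tag{8}$$
Start all users at a rank that maximizes $H(\cdot,z)$, and let $w_j$ denote the rank of user $j$. By (1), each collision lowers $\sum_jH(w_j,z)$ by at most one in expectation. This sum starts at $Uh_z$ and ends at $\sum_yH(y,z)$, which proves (8).

Let $m=\lfloor U^{1/3}\rfloor\ge2$. Let $Z$ be a set of $m$ ranks with the largest values of $h_z$, and put $h=\min_{z\in Z}h_z$. Sum (8) over $z\in Z$ and average over $y\notin Z$. This gives a rank $y\notin Z$ such that
$$0\le h_z-H(y,z)\le d:=\frac{m\Pi}{U-m}\qquad\text{for all }z\in Z.$$
Start with $Z$ vacant, $m+1$ users at $y$, and one user at every other rank. Fill, sending the $m$ extra users from $y$ one at a time.

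Suppose that a walk is about to start and that $z\in Z$ is still vacant. We claim that the expected further cost until $z$ is filled is at least $h-md$.

To see this, track $H(X,z)$, where $X$ is the position of the moving user. By (1), a step from $x\ne z$ lowers it in expectation by $1/p_x$, which is the cost of that step. When a walk ends at $x\ne z$ and the next one starts at $y$, it changes by
$$H(y,z)-H(x,z)\ge H(y,z)-h_z\ge-d.$$
There are at most $m-1$ such restarts. The tracked quantity starts at a value at least $h-d$ and ends at zero. Optional stopping proves the claim.

Now order $Z$ uniformly at random as $z_1,\dots,z_m$, independently of the walks. With probability $1/i$, the rank $z_i$ is still vacant at the first moment when $z_1,\dots,z_{i-1}$ are all filled. Apply the claim at these moments, and sum over $i$. With $L_m=\sum_{i\le m}1/i$, Lemma 3 gives
$$\Pi\ge(h-md)L_m=hL_m-\frac{m^2L_m}{U-m}\,\Pi.$$
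For $m\ge2$ we have $m^2L_m\le m^3-m\le U-m$. Also $L_m\ge\ln(m+1)\ge\frac13\ln U$. Hence $h\le6\Pi/\ln U$, and at most $m-1$ ranks exceed this bound. ∎

### D. Proof of Lemma 2

Assume that $\Pi(P)<\infty$. Start with two users on each rank of $A$, with $s$ other ranks vacant, and with one user on each remaining rank. Fill. Every rank in $A$ is then pending.

Test pending ranks of $A$, one at a time, until none remains. Let $N$ be the number of tests. Each test concerns a new pair of rank and level, so $N$ is finite by Lemma 3.

Set
$$\theta=\frac{\gamma\delta U}{8\bar h},\qquad \lambda=\frac1{1-\theta}.$$
Applying (2) to two ranks of $A$ shows that $\delta U/(8\bar h)\le1$. Thus $\theta\le1/2$ and $e^\theta\le\lambda\le2$.

Before a test, let $f$ be the number of ranks in $A$ that are not pending. Let $Y$ of these ranks be visited during the test. Afterwards the count is $f'=f+1-Y$. Lemma 5 gives $\mathbb E[Y]\ge\theta f$, conditionally on the past.

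For $f\ge1$, convexity on $[0,f]$ gives $\lambda^{-Y}\le1-(Y/f)(1-\lambda^{-f})$. Consequently,
$$\mathbb E[\lambda^{f'}]\le\lambda^{f+1}\big(1-\theta+\theta\lambda^{-f}\big)=\lambda^f+\lambda\theta.$$
The same bound holds with equality when $f=0$. The count starts at $0$ and ends at $s$, so optional stopping yields
$$\mathbb E[N]\ge\frac{\lambda^s-1}{\lambda\theta}\ge\frac{e^{\theta s}-1}{2\theta}.$$

By Lemma 5, each test has conditional expected cost at least $\gamma\delta U/4=2\theta\bar h$. Lemma 3 now gives $\Pi(P)\ge\bar h(e^{\theta s}-1)$. ∎

### E. Proof of Theorem 3(b) and (c)

For large $U$, choose a set $A$ of $s=\lceil\delta U/4\rceil$ ranks with $P(x,x)\ge\delta$ and $\pi_x\le4/(\delta U)$. From any start with finite expected $M$, fill, and then test once each rank of $A$ that was pending after the filling. Such a rank stays pending until it is tested. By Lemmas 3 and 5,
$$\mathbb E_\eta[M]\ge\frac{\gamma\delta U}4\;\mathbb E\big[\#\{x\in A:\ x\text{ has a departure during the filling}\}\big].\tag{9}$$
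This also holds trivially when its left side is infinite.

For (b), put the extra user at a fixed rank outside $A$, and choose the vacancy $z$ uniformly from $A$. In the order in which a $Q$-chain first visits the ranks of $A$, the position of $z$ is uniform. So the expectation in (9), averaged over $z$, is $(s-1)/2$. Some choice of $z$ attains at least this average.

For (c), each rank initially holds two or more users with probability
$$1-(1-1/U)^U-(1-1/U)^{U-1},$$
which exceeds $1/4$ for large $U$. The expectation in (9) is then at least $s/4$. Both bounds are $\Omega(\gamma\delta^2U^2)$. ∎

### F. Proof of Proposition 1

Let $a$ and $a'$ be the numbers of users that share their ranks before and after a slot. Condition on the idle channels, and suppose that $m\ge1$ users collide, so that $m\le a$. We show that, for large $U$ and an absolute constant $c'>0$,
$$\mathbb E[e^{-a'}]\le e^{-a}+e^{-c'U}.\tag{10}$$

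*Case 1: $a\le U/100$.* Condition on which users redraw, and reveal their draws one at a time. Call a draw *good* if it lands on a rank that had exactly one user and has not yet been drawn in this slot. Each draw is good with conditional probability at least $(U-a-m)/U\ge0.98$.

A good draw destroys a singly occupied rank. A new singly occupied rank arises only from a draw that is not good, or from a collided rank where exactly one user does not redraw. Let $\varphi=0.42$, which exceeds $0.98/e+0.02e$. Then
$$\mathbb E[e^{-(a'-a)}]\le\prod_{\text{collided ranks}}\mathbb E\big[\varphi^Je^{\mathbf 1\{J=r-1\}}\big],$$
where $r\ge2$ is the occupancy of the rank and $J\sim\mathrm{Bin}(r,p)$.

The term inside the expectation is at most $e\varphi$ when $J\le1$, and at most $e\varphi^2$ when $J\ge2$. Since $\mathbb P[J\ge2]\ge1/4$, each factor is at most $e\varphi(3+\varphi)/4<1$.

*Case 2: $a>U/100$ and $m\le U/200$.* Users who share a rank on a busy channel still share it afterwards. Hence $a'\ge a-m>U/200$.

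*Case 3: $m>U/200$.* Put $t=\lfloor U/1000\rfloor$. By a Chernoff bound, at least $2t$ users redraw, except with probability $e^{-\Omega(U)}$. If the first $t$ draws cover fewer than $t/2$ ranks, then $a'\ge t/2$. Otherwise each of the next $t$ draws independently lands on one of those ranks with probability at least $t/(2U)$. A second Chernoff bound gives $a'=\Omega(U)$, except with probability $e^{-\Omega(U)}$.

This proves (10). Slots without collisions leave $a$ unchanged. If $\mathbb E_\eta[M]<\infty$, then $e^{-a}$ starts at no more than $e^{-2}$ and ends at $1$. Summing (10) over the slots with collisions gives $\mathbb E_\eta[M]\ge(1-e^{-2})e^{c'U}$. ∎

## References

[1] A. Anandkumar, N. Michael and A. Tang, "Opportunistic spectrum access with multiple users: learning under competition," IEEE INFOCOM, 2010.

[2] A. Anandkumar, N. Michael, A. K. Tang and A. Swami, "Distributed algorithms for learning and cognitive medium access with logarithmic regret," *IEEE J. Sel. Areas Commun.* 29(4), 2011.

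[3] J. Rosenski, O. Shamir and L. Szlak, "Multi-player bandits – a musical chairs approach," ICML, 2016.

[4] L. Besson and E. Kaufmann, "Multi-player bandits revisited," ALT, 2018.

[5] E. Boursier and V. Perchet, "A survey on multi-player bandits," *J. Mach. Learn. Res.* 25, 2024.

[6] M. Fang, D. Malone, K. R. Duffy and D. J. Leith, "Decentralised learning MACs for collision-free access in WLANs," arXiv:1009.4386.

[7] L. Cigler and B. Faltings, "Decentralized anti-coordination through multi-agent learning," *J. Artif. Intell. Res.* 47, 2013.

[8] R. Zhang, R. Combes and S. Yang, "Symmetry breaking over multiway channels," arXiv:2611.09466.

[9] S. S. Manna, "Two-state model of self-organized criticality," *J. Phys. A* 24, 1991.

[10] P. Diaconis and W. Fulton, "A growth model, a game, an algebra, Lagrange inversion, and characteristic classes," *Rend. Sem. Mat. Univ. Politec. Torino* 49, 1991.

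[11] L. T. Rolla and V. Sidoravicius, "Absorbing-state phase transition for driven-dissipative stochastic dynamics on ℤ," *Invent. Math.* 188, 2012.

[12] N. Forien and A. Gaudillière, "Active phase for activated random walks on the lattice in all dimensions," arXiv:2203.02476.

[13] A. Asselah, N. Forien and A. Gaudillière, "The critical density for activated random walks is always less than 1," arXiv:2210.04779.

[14] P. Matthews, "Covering problems for Markov chains," *Ann. Probab.* 16, 1988.

[15] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.
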